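\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\Kfb}{\mathsf K}
\newcommand{\Ph}{\widehat P}
\DeclareMathOperator{\rd}{rd}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Riccati Dimension and Integrability in Nonresonant Analytic
Discrete-Time Pontryagin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many parameters are needed to describe exactly the long-horizon
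value gradients of a discrete-time control problem near a steady extremal.
Suppose that the data are real analytic, the state lies in $\R^d$, and the
state--costate map is a hyperbolic local diffeomorphism whose stable subspace
is a graph over the state space and whose stable eigenvalues are
multiplicatively independent. Fix an analytic terminal reward that satisfies
a transversality condition and an excitation condition; almost every small
linear perturbation of a transversal reward satisfies both. Its Riccati
dimension is the least number of parameters in an analytic family, with
compact parameter set, that contains the gradients of the stationary
objectives for all large horizons. We prove that this number is $d$ if the
state--costate map is symplectically linearizable, $d+1$ if it is integrable
in the sense of a convergent Birkhoff normalization but not linearizable, and
infinite otherwise. In the finite cases the gradients obey a nonlinear
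version of the M\"obius formula for the Riccati equation. In the infinite case
no such family approximates them superexponentially in the horizon. Two
parameters suffice for every scalar problem in this class. For $d\ge2$, under
an eigenvector condition that holds for controllable single-input systems, a
Baire-generic perturbation of the state cost by terms of order three and
higher makes the dimension infinite.
\end{abstract}

\section{Introduction}\label{sec:intro}
Dynamic programming can be carried out exactly when its iterates stay in a
class of functions with finitely many parameters. The standard example is the
linear-quadratic (LQ) problem \citep{yang2023}. Error bounds for fitted value
iteration depend on how nearly the chosen class is preserved by the Bellman
operator \citep{munos2008}.

\citet{huang2026} construct stationary Pontryagin branches near a hyperbolic
steady extremal and show that the terminal reward is forgotten exponentially
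fast. For LQ data their scaled boundary matrix gives more, namely the exact
M\"obius formula
\begin{equation}\label{eq:mobius}
 \mathscr P_T=(P_s-P_uE_T)(X_s-X_uE_T)^{-1},\qquad
 E_T=D_u^{-T}C_u^{-1}C_sD_s^{\,T},
\end{equation}
for the Hessian of the value function at horizon $T$. Here $D_s,D_u$ are the
stable and unstable parts of the state--costate matrix, superscripts are
powers, and the other blocks do not depend on $T$. In the diagonalizable case
the horizon thus enters only through $d$ numbers, the $T$th powers of the
stable eigenvalues. Which nonlinear problems retain a description by finitely
many numbers, and how many numbers are needed?

Four lines of work bear on this question. First, \citet{askovic2023a} obtain
a two-term large-time expansion of the value of dissipative nonlinear
problems, and \citet{askovic2023b} note that the LQ expansion continues to any
order; we construct a full series in the analytic discrete-time setting and
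determine when it converges. Second, \citet{breiten2025} and
\citet{elias2026} turn nonlinear Hamilton--Jacobi--Bellman equations into
infinite-dimensional Riccati equations; our concern is whether finitely many
parameters can be enough. Third, finite-dimensional realizations have been
studied by Lie-algebraic methods in filtering \citep{hazewinkel1983} and for
forward rates \citep{bjork2001}. There an input can be varied, whereas here
there is one deterministic sequence of functions. Fourth, \citet{ito1989} and
\citet{zung2005} derive convergence of Birkhoff normalizations from analytic
first integrals, and \citet{siegel1954} and \citet{perezmarco2003} study
generic divergence. We derive convergence from a parametrization of that one
sequence, with no first integral given.

We allow any analytic family with a compact parameter set. It need not be
invariant under the Bellman operator, its parameters may be redundant, and
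they need not satisfy a recursion. Under the analyticity, hyperbolicity, and
nonresonance assumptions (A1)--(A3) below, there are three results. First,
for a transversal terminal reward, if some family approximates the value
gradients superexponentially, then a canonical family with $d+1$ parameters
contains them exactly (Theorem~\ref{thm:convergence}). Second, if the reward
is also exciting, the least number of parameters is $d$, $d+1$, or $\infty$,
according as the state--costate map is linearizable, integrable but not
linearizable, or nonintegrable (Theorem~\ref{thm:main}). Third, scalar
problems need at most two parameters (Corollary~\ref{cor:scalar}), while for
$d\ge2$ the infinite case is generic under an eigenvector condition, even with
the dynamics and the quadratic part of the cost fixed
(Theorem~\ref{thm:generic}).

All statements are local and concern stationary branches. They describe value
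functions and optimal feedback laws when those branches are optimal.
Section~\ref{sec:model} fixes the setting, Section~\ref{sec:formal} builds a
formal M\"obius series, and Section~\ref{sec:convergence} proves a criterion
for its convergence. Section~\ref{sec:main} contains the classification,
Section~\ref{sec:generic} the generic case, and Section~\ref{sec:examples} two
examples.

\section{Model, normal form, and standing assumptions}\label{sec:model}
Let $x_{t+1}=F(x_t,u_t)$ with $x_t\in\R^d$. The objective to be maximized and
the Hamiltonian are
\[
 \rho(x_T)-\sum_{t=0}^{T-1}\ell(x_t,u_t),\qquad
 H(x,u,p)=-\ell(x,u)+p^\top F(x,u).
\]
We work near an interior steady extremal $(x_\infty,u_\infty,p_\infty)$.
Translate $x_\infty$ and $u_\infty$ to zero. Replacing $\ell$ by
$\ell-p_\infty^\top(F-x)$ and $\rho$ by $\rho-p_\infty^\top x$ changes the
objective by $-p_\infty^\top x_0$ and makes $p_\infty=0$.

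\subsection{The Pontryagin map}
If $H_{uu}(0)$ is invertible, the equation $H_u(x,u,p_+)=0$ defines
$u=\nu(x,p_+)$. With $\mathcal H(x,p_+)=H(x,\nu(x,p_+),p_+)$, the stationary
equations are
\begin{equation}\label{eq:pmp}
 x_{t+1}=\mathcal H_p(x_t,p_{t+1}),\qquad
 p_t=\mathcal H_x(x_t,p_{t+1}),\qquad p_T=\nabla\rho(x_T).
\end{equation}
If $\mathcal H_{xp}(0)$ is also invertible, the first two equations define a
local symplectic diffeomorphism $\Phi:(x_t,p_t)\mapsto(x_{t+1},p_{t+1})$
fixing $0$. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $F$ and $\ell$ are real analytic near $0$, and $H_{uu}(0)$ and
$\mathcal H_{xp}(0)$ are invertible.
\item[(A2)] $M=D\Phi(0)$ is hyperbolic, and its stable subspace is a graph
over the state space.
\item[(A3)] The stable eigenvalues $\mu_1,\dots,\mu_d$ of $M$ satisfy
$\prod_i\mu_i^{k_i}\ne1$ for all $k\in\Z^d\setminus\{0\}$.
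\end{enumerate}
Complex eigenvalues are allowed, and no Diophantine condition is imposed.
Products and exponentials of vectors are taken componentwise. For an integer
$T$ we write $\mu^T=(\mu_1^T,\dots,\mu_d^T)$, and for a multi-index $m$ we
write $\mu^m=\prod_i\mu_i^{m_i}$. Analytic germs are identified with their
complexifications. Fix eigenvector matrices $V_s=\binom{X_s}{P_s}$ and
$V_u=\binom{X_u}{P_u}$ for $\mu$ and $\mu^{-1}$ such that $[V_s\ V_u]$ is
symplectic. By (A2), $X_s$ is invertible.

\subsection{Birkhoff normal form}
We recall the classical formal theory \citep{birkhoff1927,moser1956,ito1989}.
By (A3) there are a formal symplectic map $\Psi(s,v)=V_ss+V_uv+\cdots$ and a
formal series $h$ in $d$ variables, of order at least two, such that
\begin{equation}\label{eq:bnf}
 \Phi\circ\Psi=\Psi\circ N,\qquad
 N(s,v)=\bigl(\mu e^{\nabla h(sv)}s,\ \mu^{-1}e^{-\nabla h(sv)}v\bigr).
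\end{equation}
Two such normalizations differ by a map
$(e^{\nabla g(sv)}s,e^{-\nabla g(sv)}v)$. Hence $h$ and the \emph{actions}
$I_i=(s_iv_i)\circ\Psi^{-1}$ are unique. The actions are formal first
integrals of $\Phi$.

We call $\Phi$ \emph{integrable} if some normalization converges, and
\emph{linearizable} if in addition $h=0$. The latter means that $\Phi$ is
conjugate to $M$ by a holomorphic symplectic map. We fix $\Psi$, taking it
convergent whenever possible. The next lemma is the torus criterion of
\citet[Proposition~2.3]{zung2005}, written for maps.

\begin{lemma}[Convergent actions]\label{lem:actions}
$\Phi$ is integrable if and only if $I_1,\dots,I_d$ converge.
\end{lemma}

\begin{proof}
Necessity is clear. If the actions converge, the Hamiltonian flows of
$\sqrt{-1}\,I_i$ are $2\pi$-periodic and commute with one another and with
$\Phi$, because these identities hold formally. The equivariant Darboux
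theorem gives holomorphic symplectic coordinates in which this torus action is
linear, so that $I_i=s_iv_i$. A map that commutes with the action and
preserves $sv$ has the form $(\Lambda(sv)s,\Lambda(sv)^{-1}v)$. It pulls
$v^\top ds$ back to $v^\top ds+\sum_iI_i\,d\log\Lambda_i$. Symplecticity
therefore makes $\log\Lambda$ a gradient, which is \eqref{eq:bnf}.
\end{proof}

The series $\Psi_0(v)=\Psi(0,v)$ solves $\Psi_0(v)=\Phi(\Psi_0(\mu v))$. It
always converges: the unstable manifold is analytic, and Poincar\'e's
linearization theorem applies to the nonresonant contraction $\Phi^{-1}$ on
it. Fix a small polydisc $\D$ about $0$ on which $\Psi_0$ is an embedding into
the domain of $\Phi^{\pm1}$, and put $W^u=\Psi_0(\D)$.

\subsection{Terminal rewards and the Riccati dimension}
A real analytic reward $\rho$ is \emph{transversal} if the graph of
$\nabla\rho$ meets $W^u$ transversally at a specified real point
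$z_\rho=\Psi_0(\eta)$. If $\nabla\rho(0)=0$ and $S=D^2\rho(0)$, put
\[
 C_s=P_s-SX_s,\qquad C_u=P_u-SX_u .
\]
Transversality at $z_\rho=0$ then means $\det C_u\ne0$. This is the terminal
graph condition of \citet{huang2026}, and it persists under small
perturbations of $\rho$.

Apply the inclination lemma \citep[Chapter~2]{palis1982} to the
complexification of $\Phi^{-1}$. The images of the graph of $\nabla\rho$ under
$\Phi^{-T}$ contain discs through $\Phi^{-T}(z_\rho)$ that converge in $C^1$
to the local stable manifold. By (A2), for large $T$ these discs are graphs of
uniformly bounded holomorphic maps $P_T$ on a fixed complex ball about $0$.
The maps are real on real points, and $P_T(0)\to0$. The orbit of $(x,P_T(x))$
solves \eqref{eq:pmp} with $x_0=x$. For small data it is the branch of
\citet{huang2026}. If $\mathscr S_T(x)$ is the objective along this orbit and
$\Kfb_T(x)$ is its initial control, then
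\[
 P_T=\nabla\mathscr S_T,\qquad \Kfb_T(x)=U(x,P_T(x)),
\]
where $U(x,p)=\nu(x,p_+)$ and $p_+$ is the costate component of $\Phi(x,p)$.
The first identity follows by differentiating the objective and telescoping
with \eqref{eq:pmp}.

Call a sequence \emph{negligible} if it is $O(e^{-\kappa T})$ for every
$\kappa>0$.

\begin{definition}[Riccati dimension]\label{def:rd}
A family with $n$ parameters consists of a compact set $\Theta\subset\R^n$ and
a real analytic map $\mathcal P(x,\theta)$ on a neighborhood of
$\{0\}\times\Theta$. It \emph{shadows} $(P_T)$ if, for some $r>0$ and some
$\theta_T\in\Theta$, the errors
\[
 \sup_{x\in\R^d,\ \|x\|\le r}\|P_T(x)-\mathcal P(x,\theta_T)\|
\]
are negligible. It \emph{contains} $(P_T)$ if they vanish for all large $T$.
The Riccati dimension $\rd(\rho)$ is the least $n$ for which a family contains
$(P_T)$, and is $\infty$ if there is no such family.
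\end{definition}

The definition covers bounded sets in a finite-dimensional space of analytic
functions, and networks of fixed architecture with analytic activations and
bounded weights. Compactness cannot be dropped. The analytic map
\[
 \sum_TP_T(x)\,e^{-(\theta-T)^2}\,\frac{\sin\pi(\theta-T)}{\pi(\theta-T)}
\]
interpolates every such sequence with one unbounded parameter.

\section{Formal M\"obius representation}\label{sec:formal}
The normalization may diverge, but it can be expanded at every point of $W^u$.

\begin{lemma}[Normalization along the unstable manifold]\label{lem:semi}
Write $\Psi(s,v)=\sum_\alpha\Psi_\alpha(v)s^\alpha$. Every $\Psi_\alpha$ is
holomorphic on $\D$. Thus $\Psi$ defines a formal symplectic map at each point
$(0,v)$ with $v\in\D$, and $\Psi=\Phi\circ\Psi\circ N^{-1}$ holds there.
\end{lemma}

\begin{proof}
We use induction on $|\alpha|\ge1$. The coefficient of $s^\alpha$ in
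$\Psi=\Phi\circ\Psi\circ N^{-1}$ reads
\[
 \Psi_\alpha=\mathcal T\Psi_\alpha+R_\alpha,\qquad
 (\mathcal Tg)(v)=\mu^{-\alpha}D\Phi(\Psi_0(\mu v))\,g(\mu v).
\]
Here $R_\alpha$ is a polynomial in $v$, in derivatives of $\Phi$ at
$\Psi_0(\mu v)$, and in derivatives at $\mu v$ of the $\Psi_{\alpha'}$ with
$|\alpha'|<|\alpha|$. It is therefore holomorphic on $\D$.

Let $\D'\Subset\D$ be a concentric polydisc. By the Schwarz lemma,
$\mathcal T$ has norm at most $C\max_i|\mu_i|^k$ on bounded holomorphic maps
on $\D'$ that vanish to order $k$, with $C$ independent of $k$. Choose $k$ so
that this bound is less than one and $\|\mu^{m-\alpha}M\|<1$ for $|m|\ge k$.
Subtracting from $\Psi_\alpha$ its terms of degree less than $k$ gives an
equation of the same form, whose inhomogeneous term vanishes to order $k$. A
Neumann series solves it on $\D'$. Its formal solution of order at least $k$
is unique, as the lowest term of a difference shows. Hence $\Psi_\alpha$
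converges on $\D'$, and so on $\D$.

Each $s$-coefficient of the conjugacy and symplecticity identities is now an
identity between holomorphic functions on $\D$ that holds near $0$. It holds
on all of $\D$.
\end{proof}

Let $\rho$ be transversal. In the formal coordinates at $(0,\eta)$, the graph
of $\nabla\rho$ is Lagrangian and transverse to $\{s=0\}$. It therefore has
the equation
\[
 v=b(s),\qquad b=\nabla\phi,\qquad b(0)=\eta,
\]
for a formal series $\phi$. The actions restrict to it as $f(s)=s\,b(s)$.

\begin{definition}[Exciting reward]\label{def:exciting}
A transversal reward is \emph{exciting} if the formal series $\det Df$ is
nonzero.
\end{definition}

A change of normalization only reparametrizes $f$, so the condition is
intrinsic. It excludes, for instance, a reward whose gradient graph is the
stable manifold, for which $P_T$ does not depend on $T$.

\begin{lemma}[Tests for excitation]\label{lem:exciting}
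Let $\rho$ be transversal.
\begin{enumerate}
\item[(i)] For almost every small $\pi\in\R^d$, the reward
$\rho(x)+\pi^\top x$ is exciting.
\item[(ii)] If $z_\rho=0$ and some column of $C_u^{-1}C_s$ has no zero entry,
then $\rho$ is exciting.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\det Df(0)=\prod_i\eta_i$. By transversality,
$(x,p)\mapsto p-\nabla\rho(x)$ is an analytic chart of the real unstable
manifold at $z_\rho$. Its inverse sends $\pi$ to the new intersection point.
The holomorphic function $\prod_iv_i$ cannot vanish on an open subset of that
real manifold. This proves (i).

In (ii), $Db(0)=E:=-C_u^{-1}C_s$. The part of $\det Df$ of degree $d$ is
$\det D(s\,Es)$. At the $j$th basis vector it equals $2\prod_iE_{ij}$.
\end{proof}

We now let independent variables $a\in\C^d$ and $\tau\in\C$ take the places of
$\mu^T$ and $T$. Let $\beta(s;a,\tau)$ be the solution $v$ of
\begin{equation}\label{eq:beta}
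 v=\Lambda\,b(\Lambda s),\qquad \Lambda=a\,e^{\tau\nabla h(sv)} .
\end{equation}
Iteration in powers of $s$ gives a unique solution, whose coefficients are
polynomials in $(a,\tau)$. It satisfies $\beta(0;a,\tau)=a\eta$ and
$\beta(s;a,0)=a\,b(as)$, and $a_i$ divides $\beta_i$. By \eqref{eq:bnf}, the
image of $\{v=b(s)\}$ under $N^{-T}$ is $\{v=\beta(s;\mu^T,T)\}$.

Since $T$ is unbounded, we also use the variables
\begin{equation}\label{eq:zeta}
 \zeta=(\epsilon,c)=(1/\tau,\ \tau a),\qquad \zeta_T=(1/T,\ T\mu^T)\to0 .
\end{equation}
With $v=\epsilon w$, equation \eqref{eq:beta} becomes
\[
 w=cG\,b(\epsilon cGs),\qquad
 G=\exp\bigl(\epsilon^{-1}\nabla h(\epsilon sw)\bigr).
\]
No negative power of $\epsilon$ occurs, because $\nabla h(0)=0$. So the
coefficients of $\beta$ are also polynomials in $\zeta$, and they vanish at
$\zeta=0$. In particular, each of their monomials has the form
\begin{equation}\label{eq:monomials}
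 a^m\tau^j=\epsilon^{|m|-j}c^m,\qquad 0\le j\le|m| .
\end{equation}

Expand $(X(s),\Pi(s))=\Psi(s,\beta(s;a,\tau))$ in powers of $s$. By
Lemma~\ref{lem:semi}, all coefficients are holomorphic in $\zeta$ on one ball
about $0$. At $\zeta=0$ we have $DX(0)=X_s$, so $DX(0)$ is invertible on a
smaller ball $\mathcal Z\subset\C^{d+1}$. Put $x^\circ(\zeta)=X(0)$, the state
component of $\Psi_0(a\eta)$. Formal inversion gives
$\Pi=\sum_\alpha g_\alpha(\zeta)(X-x^\circ(\zeta))^\alpha$, with every
$g_\alpha$ holomorphic on $\mathcal Z$. The \emph{M\"obius series} of $\rho$
is the formal series
\begin{equation}\label{eq:Phat}
 \Ph=\sum_\alpha g_\alpha(\zeta)\,(x-x^\circ(\zeta))^\alpha
 =\sum_{\alpha,m}\ \sum_{j=0}^{|m|}P_{\alpha mj}\,x^\alpha a^m\tau^j .
\end{equation}
The second form holds because products of monomials \eqref{eq:monomials} are
again of that type. Convergence near the origin in $(x,\zeta)$ and convergence
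near the origin in $(x,a,\tau)$ are both equivalent to a bound
$\|P_{\alpha mj}\|\le C^{1+|\alpha|+|m|}$. We write $\Ph(x;\zeta)$ or
$\Ph(x;a,\tau)$ as convenient.

\begin{proposition}[Properties of the M\"obius series]\label{prop:formal}
Let $\rho$ be transversal.
\begin{enumerate}
\item[(i)] For large $T$, the point $x^\circ(\zeta_T)$ is real, and the Taylor
coefficients of $P_T$ there are $g_\alpha(\zeta_T)$. If $\Ph$ converges, then
for all large $T$, on a fixed neighborhood of $0$,
\begin{equation}\label{eq:nonlinear-mobius}
 P_T(x)=\Ph(x;\mu^T,T).
\end{equation}
\item[(ii)] The series $J=I(x,\Ph)$ vanishes at $x=x^\circ$ and satisfies
\begin{equation}\label{eq:HJ}
 a_i\partial_{a_i}\Ph=\nabla_xJ_i,\qquad
 \partial_\tau\Ph=\nabla_x\bigl(h(J)\bigr).
\end{equation}
\item[(iii)] If $\Phi$ is integrable, then $b$ and $\Ph$ converge. If $h=0$,
then $\Ph$ does not involve $\tau$.
\end{enumerate}
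\end{proposition}

\begin{proof}
By Lemma~\ref{lem:semi}, $s\mapsto\Psi(s,\beta(s;\mu^T,T))$ formally
parametrizes the graph of $P_T$ at the real point
$\Phi^{-T}(z_\rho)=\Psi_0(\mu^T\eta)$. This gives the Taylor coefficients. If
$\Ph$ converges, the two sides of \eqref{eq:nonlinear-mobius} are holomorphic
on a fixed ball and have the same Taylor series at $x^\circ(\zeta_T)$. This
proves (i).

Part (ii) is a Hamilton--Jacobi computation. By construction
$(x,\Ph)=\Psi(s,\beta)$, where $s=s(x;a,\tau)$ inverts $x=X(s)$. Hence
$J=s\beta$, which vanishes at $s=0$. Put $\sigma=\Lambda s$, so that
$J=\sigma b(\sigma)$. Then
\[
 d\phi(\sigma)=\sum_iJ_i\frac{d\sigma_i}{\sigma_i}
 =\beta^\top ds+\sum_iJ_i\frac{da_i}{a_i}
  +J^\top d\bigl(\tau\nabla h(J)\bigr),
\]
and consequently
\[
 d\bigl[\phi(\sigma)+\tau h(J)-\tau J^\top\nabla h(J)\bigr]
 =\beta^\top ds+\sum_iJ_i\frac{da_i}{a_i}+h(J)\,d\tau .
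\]
Since $\Psi$ is symplectic, $\Ph^\top dx-\beta^\top ds$ is closed. Therefore
$\Ph^\top dx+\sum_iJ_i\,da_i/a_i+h(J)\,d\tau$ is closed, which gives
\eqref{eq:HJ}.

If $\Psi$ converges at $0$, so does $h$, and $N^{-k}$ is holomorphic near
$\{s=0\}$. For large $k$, the identity $\Psi=\Phi^k\circ\Psi\circ N^{-k}$
shows that $\Psi$ converges at $(0,\eta)$. Thus $b$ converges. The implicit
function theorem at $(s,a,\tau)=0$ gives convergence of $\beta$, and then of
$\Ph$. The last assertion is visible in \eqref{eq:beta}.
\end{proof}

For LQ data and a quadratic reward, $\Psi$ and $b$ are linear and $h=0$. Then
\eqref{eq:nonlinear-mobius} is exactly \eqref{eq:mobius}.

\section{Convergence in compact analytic families}\label{sec:convergence}
We use four published facts from analytic geometry.
\begin{enumerate}
\item[(F1)] Near a compact subset of their common domain, the zero set of any
collection of holomorphic functions is that of a finite subcollection
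\citep{chirka1989}.
\item[(F2)] If $e$ is a real analytic map near a compact semianalytic set $K$,
with nonempty zero set $Y$ in $K$, then
$\operatorname{dist}(\cdot,Y)^L\le C\|e\|$ on $K$ for some $C,L>0$. This is
the {\L}ojasiewicz inequality \citep[Theorem~6.4]{bierstone1988}.
\item[(F3)] A compact subanalytic set $Z$ is the analytic image of a compact
real analytic manifold of dimension at most $\dim Z$. Given finitely many
analytic functions on that manifold, none identically zero on a component, a
further analytic surjection from a compact manifold of the same dimension
makes them locally monomials times units, in common coordinates
\citep[Theorem~0.1 and Corollary~4.9]{bierstone1988}.
\item[(F4)] Let $\psi:(\C^k,0)\to(\C^l,0)$ be holomorphic of generic rank $l$.
If $g$ is a formal series and $g\circ\psi$ converges, then $g$ converges
\citep{gabrielov1973,eakin1977}; see also \citet[Theorem~1.6]{belotto2021}.
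\end{enumerate}

Let $\E=\{c\in\C^d:c_j=\bar c_i\text{ whenever }\mu_j=\bar\mu_i\}$. Then
$\R\times\E\cong\R^{d+1}$ is a real form of $\C^{d+1}$ containing every
$\zeta_T$. The next lemma says that this single sequence has full dimension
from the viewpoint of subanalytic geometry. Its proof follows the idea of the
valuation inequality for polynomially bounded structures
\citep{vandendries1997}, with an extra step for rotating coordinates.

\begin{lemma}[Dimension of the horizon sequence]\label{lem:thin}
Let $Z\subset\R\times\E$ be compact and subanalytic. If
$\operatorname{dist}(\zeta_T,Z)$ is negligible, then $\dim Z=d+1$.
\end{lemma}

\begin{proof}
Suppose $\dim Z\le d$. Let $\mu$ have $r$ real entries and $g$ conjugate
pairs, so $d=r+2g$. Number them so that $\mu_1,\dots,\mu_{r+g}$ consists of
the real entries and one member of each pair. By (A3), the moduli of these
numbers are multiplicatively independent. Also by (A3), the $g$ nonreal
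arguments together with $\pi$ are rationally independent.

Consider only even $T$. Use polar coordinates $R_0=\epsilon$ and
$R_i=|c_i|$ for $1\le i\le r+g$, together with angles $\omega\in\mathbb T^g$.
They are valid on the open set where the real coordinates are positive and the
others are nonzero. Let $Z'$ be the closure, in these coordinates, of the part
of $Z$ in that set. It is compact and subanalytic, and $\dim Z'\le d$.

By (F3), after discarding components on which some $R_i$ vanishes identically,
we obtain a compact manifold $\mathcal M$ of dimension at most $d$ with two
properties. It covers the part of $Z'$ where all $R_i>0$, and on it each $R_i$
is locally a monomial times a unit. The hypothesis gives points
$y_T\in\mathcal M$ with
\begin{equation}\label{eq:radial}
 R_0(y_T)\sim T^{-1},\qquad R_i(y_T)\sim T|\mu_i|^T,\qquad
 \omega(y_T)-\omega(\zeta_T)\to0 .
\end{equation}

Let $y_*$ be a limit point of $(y_T)$. In coordinates centered at $y_*$, write
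$R_i$ as a unit times $y^{\alpha_i}$. Suppose $\sum_in_i\alpha_i=0$ with
integers $n_i$. Then $\prod_iR_i^{n_i}$ is a unit, so it has a finite nonzero
limit along a subsequence of $(y_T)$. By \eqref{eq:radial} and the
independence of the moduli, $n_i=0$ for $i\ge1$, and then $n_0=0$. Thus the
$1+r+g$ vectors $\alpha_i$ are linearly independent.

It follows that at least $1+r+g$ coordinate hyperplanes of the divisor
$\prod_iR_i=0$ pass through $y_*$. Such points lie in finitely many
submanifolds of dimension at most $d-(1+r+g)=g-1$. If $g=0$, there are no such
points, which contradicts compactness. If $g\ge1$, their image under $\omega$
has measure zero. But by Kronecker's theorem every point of $\mathbb T^g$ is a
limit point of $\omega(y_T)$, and hence equals $\omega(y_*)$ for some $y_*$.
This is again a contradiction.
\end{proof}

\begin{theorem}[Universality of the M\"obius series]\label{thm:convergence}
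Let $\rho$ be transversal, and suppose that a family with $n$ parameters
shadows $(P_T)$. Then $\Ph$ converges, \eqref{eq:nonlinear-mobius} holds, and
$\rd(\rho)\le d+1$. Moreover, for every small $(a,\tau)$, the functions of $x$
\begin{equation}\label{eq:tangent}
 a_1\partial_{a_1}\Ph,\ \dots,\ a_d\partial_{a_d}\Ph,\ \partial_\tau\Ph
\end{equation}
span a complex vector space of dimension at most $n$.
\end{theorem}

\begin{proof}
Enlarge $\Theta$ to a finite union of closed cubes within the domain of the
family. Let $\mathcal Z_0$ be a small closed ball about $0$ in $\R\times\E$.
The maps
\[
 e_\alpha(\theta,\zeta)
 =\frac1{\alpha!}\,\partial_x^\alpha\mathcal P(x^\circ(\zeta),\theta)
  -g_\alpha(\zeta)
\]
are all holomorphic on one complex neighborhood of
$\Theta\times\mathcal Z_0$. Let $Y$ be their common zero set in
$\Theta\times\mathcal Z_0$. By (F1), finitely many of them define $Y$, so $Y$
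is compact and semianalytic.

The differences $\delta_T=\mathcal P(\cdot,\theta_T)-P_T$ are bounded in every
$C^k$ norm on a small real ball, uniformly in $T$. The interpolation
inequality
$\|\delta\|_{C^k}\le C_k\|\delta\|_{C^0}^{1/2}\|\delta\|_{C^{2k}}^{1/2}$ shows
that each derivative of $\delta_T$ is negligible. By
Proposition~\ref{prop:formal}(i), each $e_\alpha(\theta_T,\zeta_T)$ is
negligible. Compactness gives $Y\ne\emptyset$, and (F2) shows that the
distance from $(\theta_T,\zeta_T)$ to $Y$ is negligible.

By (F3), $Y$ is the image of an analytic map $y\mapsto(\theta(y),\zeta(y))$ on
a compact manifold. On a component that misses $\{\zeta=0\}$, the function
$\|\zeta\|$ is bounded away from zero. Lemma~\ref{lem:thin} therefore applies
to the image under $\zeta$ of the other components. On one of them $\zeta$ has
rank $d+1$ at some point, and hence on a dense subset. Choose a point $y_0$ of
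this component with $\zeta(y_0)=0$. The definition of $Y$ and \eqref{eq:Phat}
give
\begin{equation}\label{eq:pullback}
 \Ph(x;\zeta(y))=\mathcal P(x,\theta(y))
\end{equation}
as formal series at $(0,y_0)$. The right side converges, and the
complexification of $(x,y)\mapsto(x,\zeta(y))$ has generic rank $2d+1$. By
(F4), $\Ph$ converges. By Proposition~\ref{prop:formal}(i), the family
$\operatorname{Re}\Ph(x;\zeta)$, with $\zeta$ in a small closed ball of
$\R\times\E$, contains $(P_T)$.

For the last assertion, consider the matrix with $d+1$ columns whose rows are
the $\zeta$-gradients of the Taylor coefficients of $\Ph(\cdot\,;\zeta)$ at
$x=0$. Differentiate \eqref{eq:pullback} at points near $y_0$ where $\zeta$ is
a submersion. This shows that the matrix has rank at most $n$ on a nonempty
open subset of $\R\times\E$ close to $0$. Its minors of order $n+1$ therefore
vanish identically. Since
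\[
 a_i\partial_{a_i}=c_i\partial_{c_i},\qquad
 \partial_\tau=-\epsilon^2\partial_\epsilon
 +\epsilon\sum_ic_i\partial_{c_i},
\]
the minors of order $n+1$ formed from \eqref{eq:tangent} also vanish as formal
series. These series converge near $(a,\tau)=0$, so they vanish there.
\end{proof}

\section{Application to value gradients and initial controls}\label{sec:main}
Identity \eqref{eq:HJ} recovers the actions from the M\"obius series. This
turns Theorem~\ref{thm:convergence} into a classification.

\begin{theorem}[Classification of the Riccati dimension]\label{thm:main}
Assume \emph{(A1)--(A3)}. For every exciting terminal reward $\rho$,
\[
 \boxed{\ \rd(\rho)=
 \begin{cases}
 d&\text{if $\Phi$ is linearizable},\\
 d+1&\text{if $\Phi$ is integrable and not linearizable},\\
 \infty&\text{if $\Phi$ is not integrable}.
 \end{cases}\ }
\]
In the first two cases, \eqref{eq:nonlinear-mobius} and the upper bound on
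$\rd$ hold for every transversal reward. In all three cases, for exciting
$\rho$, no family with fewer than $\rd(\rho)$ parameters shadows $(P_T)$. That
is, for each such family and each small $r>0$ there is $\kappa<\infty$ with
\begin{equation}\label{eq:gap}
 \min_{\theta\in\Theta}\ \sup_{\|x\|\le r}
 \|P_T(x)-\mathcal P(x,\theta)\|\ge e^{-\kappa T}
 \qquad\text{for infinitely many }T.
\end{equation}
\end{theorem}

\begin{proof}
If $\Phi$ is integrable, Proposition~\ref{prop:formal} gives
\eqref{eq:nonlinear-mobius}. The family $\operatorname{Re}\Ph$ has the $d+1$
parameters $\zeta\in\R\times\E$. If $h=0$, the $d$ parameters $a\in\E$
suffice.

Conversely, let $\rho$ be exciting, and let a family with $n$ parameters
shadow $(P_T)$. We show that $\Phi$ is integrable, that $n\ge d$, and that
$n\ge d+1$ if $h\ne0$.

By Theorem~\ref{thm:convergence}, $\Ph$ converges. By \eqref{eq:HJ}, so does
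$\nabla_xJ_i$. Since $J_i$ vanishes on the analytic set $x=x^\circ$,
integration in $x$ shows that $J_i$ converges. Setting $\tau=0$, we find that
$I_i\circ\psi$ converges, where
\[
 \psi(x,a)=\bigl(x,\Ph(x;a,0)\bigr).
\]
The holomorphic germ $\psi$ is the composition of the invertible formal map
$(x,a)\mapsto(s,a)$, the map $(s,a)\mapsto(s,a\,b(as))$, and $\Psi$.
Differentiating $s\,a\,b(as)=f(as)$ in $a$ shows that the middle map has
Jacobian determinant $\det Df(as)$. This is nonzero because $\rho$ is
exciting. Hence $\psi$ has generic rank $2d$, and every $I_i$ converges by
(F4). By Lemma~\ref{lem:actions}, $\Phi$ is integrable.

Now $\Psi$, $h$, and $b$ converge. Fix $\tau=0$ and a small $a$ with no zero
entry. Then $J=f(as)$, and $x\mapsto as$ is a local diffeomorphism that sends
$x^\circ$ to $0$. Consider a linear relation among the functions
\eqref{eq:tangent}, with coefficients $k_1,\dots,k_d,k_0$. By \eqref{eq:HJ},
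the function $\sum_ik_iJ_i+k_0h(J)$ is constant in $x$. It is zero at
$x^\circ$. The image under $f$ of any neighborhood of $0$ has nonempty
interior, so
\[
 \sum_ik_iy_i+k_0h(y)=0\qquad\text{for all small }y\in\C^d .
\]
Since $h$ has order at least two, $k_1=\dots=k_d=0$ and $k_0h=0$. The span of
\eqref{eq:tangent} therefore has dimension $d$ if $h=0$, and dimension $d+1$
otherwise. Theorem~\ref{thm:convergence} bounds this dimension by $n$.
Finally, \eqref{eq:gap} restates that the best approximation errors are not
negligible.
\end{proof}

In particular, a finite description for one exciting reward gives one for
every transversal reward. Although Definition~\ref{def:rd} asks for no
recursion, the parameters \eqref{eq:zeta} obey one:
\[
 \epsilon_{T+1}=\frac{\epsilon_T}{1+\epsilon_T},\qquad
 c_{T+1}=(1+\epsilon_T)\,\mu\,c_T .
\]
For integrable problems it takes the place of the Riccati difference equation.

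\begin{corollary}[Scalar problems]\label{cor:scalar}
Let $d=1$, assume \emph{(A1)--(A2)}, and let $\rho$ be transversal. Then
$\rd(\rho)=0$ if $b=0$. Otherwise $\rd(\rho)=1$ if $h=0$, and $\rd(\rho)=2$ if
$h\ne0$.
\end{corollary}

\begin{proof}
Assumption (A3) is automatic. An analytic area-preserving map has a convergent
normalization at a hyperbolic fixed point \citep{moser1956}. If $b=0$, then
$\beta=0$ and $P_T$ does not depend on $T$. Otherwise $(sb)'\ne0$, so $\rho$
is exciting and Theorem~\ref{thm:main} applies.
\end{proof}

Under controllability, parametrizing the feedback laws is no easier than
parametrizing the gradients. We apply the terms of Definition~\ref{def:rd} to
$(\Kfb_T)$ as well, and put $A=F_x(0)$ and $B=F_u(0)$.

\begin{corollary}[Initial controls]\label{cor:feedback}
Assume \emph{(A1)--(A3)}, let $(A,B)$ be controllable, and let $\rho$ be
exciting. If $\Phi$ is integrable, a family with $d+1$ parameters contains
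$(\Kfb_T)$. Otherwise no family shadows $(\Kfb_T)$.
\end{corollary}

\begin{proof}
The first assertion follows from $\Kfb_T(x)=U(x,P_T(x))$. For the second,
consider
\[
 \mathcal O(z)=\bigl(x,U(z),U(\Phi z),\dots,U(\Phi^{d-1}z)\bigr),
 \qquad z=(x,p).
\]
A vector in the kernel of $D\mathcal O(0)$ gives a linearized extremal with
$x_0=0$ and $u_t=0$ for $t<d$. Then $x_t=0$, $p_t=A^\top p_{t+1}$, and
$B^\top p_{t+1}=0$ for $t<d$. Controllability gives $p_d=0$, and so $p_0=0$.
Thus $\mathcal O$ has an analytic left inverse $\mathcal O^-$ near $0$, and
\begin{equation}\label{eq:recover}
 P_T(x_0)=\mathcal O^-\bigl(x_0,\Kfb_T(x_0),\dots,\Kfb_{T-d+1}(x_{d-1})\bigr),
 \qquad x_{j+1}=F(x_j,\Kfb_{T-j}(x_j)).
\end{equation}
Suppose that $\mathcal K(x,\theta)$ shadows $(\Kfb_T)$. Since $\Kfb_T(0)\to0$,
we may restrict $\Theta$ to a compact subset on which $\mathcal K(0,\theta)$
is as small as we wish. Replace $\Kfb_{T-j}$ in \eqref{eq:recover} by
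$\mathcal K(\cdot,\theta^{(j)})$. This defines a family with parameter set
$\Theta^d$. All maps involved are uniformly Lipschitz near $0$, so the family
shadows $(P_T)$. By Theorem~\ref{thm:main}, $\Phi$ is integrable.
\end{proof}

\section{Nonintegrability for generic running costs}\label{sec:generic}
Genericity among all symplectic maps would say nothing about a control problem
with prescribed dynamics. We therefore vary only the state cost. Fix $R>0$,
and let $\mathcal A$ be the Banach space of real series
$q(x)=\sum_{|\alpha|\ge3}q_\alpha x^\alpha$ with norm
$\sum_\alpha|q_\alpha|R^{|\alpha|}$. By \eqref{eq:pmp}, the running cost
$\ell(x,u)+q(x)$ has the Pontryagin map
\begin{equation}\label{eq:kick}
 \Phi_q(x,p)=\Phi(x,p+\nabla q(x)),
\end{equation}
whose linear part is still $M$. We use one more condition on $M$.
\begin{enumerate}
\item[(A4)] For $i\ne j$, the $i$th column of $X_s$ and the $j$th column of
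$X_u$ are linearly independent.
\end{enumerate}

Condition (A4) holds if $d\ge2$, the control is scalar, and $(A,B)$ is
controllable. Indeed, the state part $\xi$ of an eigenvector of $M$ with
eigenvalue $\lambda$ satisfies $(\lambda-A)\xi=Bu$, where $u$ is the
associated control. If $\xi=0$, then $u=0$, and the eigenvector lies in the
trivial kernel of $D\mathcal O(0)$. If two distinct eigenvalues shared a state
part $\xi\ne0$, then $\xi$ and $A\xi$ would both be multiples of $B$. This
contradicts controllability.

\begin{theorem}[Generic infinite dimension]\label{thm:generic}
Let $d\ge2$ and assume \emph{(A1)--(A4)}. For all $q$ in a dense $G_\delta$
subset of $\mathcal A$, the map $\Phi_q$ is not integrable. For these $q$,
every exciting reward of the perturbed problem has infinite Riccati dimension.
\end{theorem}

The proof combines polynomial dependence on parameters, as used by
\citet{perezmarco2003}, with the resonance obstruction of
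\citet{poincare1892}. The additional point is that a function of the state
alone can produce the obstruction.

\begin{proof}
Number the eigenvalues so that $\mu_1,\mu_2$ are both real or are conjugate,
and put $\gamma_i=-\log|\mu_i|$. Let $e_1,\dots,e_d$ be the standard basis.

\medskip\noindent\textit{Baire reduction.}
A coefficient of degree $n$ of an action $I_i^q$ of $\Phi_q$ is a polynomial
of degree at most $n$ in finitely many $q_\alpha$. To see this, note that the
normalization divides only by numbers determined by $M$. By scaling, that
coefficient is a weighted homogeneous polynomial of weight $n-2$ in the Taylor
coefficients of $\Phi_q$, where those of degree $j$ have weight $j-1$. By
\eqref{eq:kick}, the latter have degree at most $j-1$ in $q$.

Let $\mathcal A_K$ be the closed set of $q$ for which all action coefficients
of degree $n$ are bounded by $K^n$, for every $n$. By Lemma~\ref{lem:actions},
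the integrable maps correspond exactly to
$\bigcup_{K\in\mathbb N}\mathcal A_K$. By Baire's theorem it suffices to
derive a contradiction from an interior point of some $\mathcal A_K$.

\medskip\noindent\textit{Choice of a base point.}
Put $\chi=\gamma_2\partial_1^2h(0)-\gamma_1\partial_1\partial_2h(0)$. The
shear in \eqref{eq:kick} is the time-one map of the Hamiltonian $-q$. Adding a
quartic form $q$ to the cost therefore changes the quadratic part of $h$ by
minus the part of $q(X_ss+X_uv)$ that depends only on $sv$. Take
$q=(\xi^\top x)^4$, and put $l_i=\xi^\top X_se_i$ and $l_i'=\xi^\top X_ue_i$.
That part is
\[
 6\sum_i(l_il_i's_iv_i)^2+24\sum_{i<j}l_il_i'l_jl_j'\,s_iv_is_jv_j ,
\]
so $\chi$ changes by $-12\,l_1l_1'(\gamma_2l_1l_1'-2\gamma_1l_2l_2')$. By (A2)
and (A4), these linear forms in $\xi$ are nonzero, and $l_1$ divides neither
$l_2$ nor $l_2'$. The change is thus nonzero for some real $\xi$. Adding a
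small multiple of this quartic if necessary, we obtain an interior point of
$\mathcal A_K$ with $\chi\ne0$. Absorb that point into $\ell$. Then $0$ is
interior to $\mathcal A_K$, and $\Psi$ and $h$ converge.

\medskip\noindent\textit{First variation.}
Let $q\in\mathcal A$ be a polynomial and let
$\dot I=\partial_\lambda I_1^{\lambda q}|_{\lambda=0}$. Markov's inequality on
a small interval of $\lambda$ bounds the coefficients of degree $n$ of
$\dot I$ by $C_qn^2K^n$. So $\dot I$ converges on a polydisc that does not
depend on $q$. Differentiating
$I_1^{\lambda q}\circ\Phi_{\lambda q}=I_1^{\lambda q}$ gives
$\dot I-\dot I\circ\Phi=(\nabla_pI_1)^\top\nabla q$. With $G=\dot I\circ\Psi$,
and with $\Psi^x$ the state component of $\Psi$, this reads
\begin{equation}\label{eq:cohomological}
 G-G\circ N=(s_1\partial_{s_1}-v_1\partial_{v_1})(q\circ\Psi^x).
\end{equation}
By linearity, \eqref{eq:cohomological} has a holomorphic solution on one fixed
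polydisc for every complex polynomial $q$ of order at least three.

\medskip\noindent\textit{Resonant tori.}
Choose positive integers $k_1,k_2\to\infty$ such that
$\mu_1^{k_1}\mu_2^{-k_2}=e^\delta$ with $\delta\to0$. Dirichlet's theorem
provides them, with $k_1,k_2$ even in the real case and $k_1=k_2$ in the
conjugate case. Then $k_2/k_1\to\gamma_1/\gamma_2$. Consider the equation
\begin{equation}\label{eq:resonance}
 \partial_1h(\iota e_1)-\frac{k_2}{k_1}\,\partial_2h(\iota e_1)
 =-\frac{\delta}{k_1},\qquad \iota\in\C .
\end{equation}
Its left side vanishes at $\iota=0$. It converges uniformly near $0$ to a
function with derivative $\chi/\gamma_2\ne0$ there. Hence
\eqref{eq:resonance} has a solution $\iota=O(|\delta|/k_1)$.

Consider the surface with coordinates $(s_1,v_2)$ on which $v_1=\iota/s_1$ and
all other coordinates vanish. On it $sv=\iota e_1$. It is invariant under $N$,
which multiplies $s_1$ and $v_2$ by constants. By \eqref{eq:resonance}, $N$
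preserves the monomial $s_1^{k_1}v_2^{k_2}$. Fix a small $r>0$, independent of
$q,k_1,k_2$. Let $\langle G\rangle$ be the coefficient of this monomial in the
Laurent expansion of $G$ on the torus $|s_1|=|v_2|=r$ of the surface. For
small $\iota$, the torus and its image under $N$ lie in one product of an
annulus and a disc on which $G$ is holomorphic. Therefore
$\langle G\circ N\rangle=\langle G\rangle$. The vector field in
\eqref{eq:cohomological} restricts to $s_1\partial_{s_1}$, which multiplies
this coefficient by $k_1$. We conclude that
\begin{equation}\label{eq:vanishing}
 \langle q\circ\Psi^x\rangle=0
\end{equation}
for every complex polynomial $q$ of order at least three.

\medskip\noindent\textit{A state cost that violates the condition.}
By (A4), $(s_1,v_2)\mapsto\Psi^x(s_1e_1,v_2e_2)$ is an immersion at $0$. Let
$(y_1(x),y_2(x))$ be a holomorphic left inverse on a polydisc. We may assume
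$r$ so small that $\Psi^x$ maps the tori into a compact subset of that
polydisc. Approximation by Taylor polynomials extends \eqref{eq:vanishing} to
$q=y_1^{k_1}y_2^{k_2}$. On the torus, $y_1\circ\Psi^x=s_1+O(|\iota|)$ and
$y_2\circ\Psi^x=v_2+O(|\iota|)$. Since $(k_1+k_2)|\iota|=O(|\delta|)$, we have
uniformly there
\[
 q\circ\Psi^x=s_1^{k_1}v_2^{k_2}\bigl(1+O(|\delta|)\bigr).
\]
Hence $\langle q\circ\Psi^x\rangle\to1$, which contradicts
\eqref{eq:vanishing}. The statement about rewards follows from
Theorem~\ref{thm:main}.
\end{proof}

\section{Worked illustration}\label{sec:examples}
\noindent\textit{A scalar problem.}
Take $F=x+u$, $\ell=\frac14x^2+\frac12u^2+\lambda x^4$ with $\lambda\ge0$, and
$\rho=0$. The objective is strictly concave in the controls, so
$\mathscr S_T$ is the value function. Here
\[
 \mu=\tfrac12,\qquad V_s=(1,-1)^\top,\qquad V_u=(\tfrac23,\tfrac13)^\top,
 \qquad b'(0)=3,\qquad h(y)=-\tfrac83\lambda y^2+O(y^3).
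\]
For $\lambda=0$ the map is linear. Corollary~\ref{cor:scalar} gives $\rd=1$
for $\lambda=0$ and $\rd=2$ for $\lambda>0$.

The second parameter can be seen directly. With $a=2^{-T}$, the LQ trajectory
is $x_t=x(2^{-t}+2a^22^t)/(1+2a^2)$. Summing $x_t^4$ along it gives
\[
 \mathscr S_T(x)=-\frac{1-a^2}{2(1+2a^2)}\,x^2
 -\lambda\,\frac{\frac{16}{15}(1-a^8)+\frac{32}3a^2(1-a^4)+24\,Ta^4}
 {(1+2a^2)^4}\,x^4+O(x^6).
\]
The term containing $Ta^4$ agrees with \eqref{eq:HJ}, because
$J=3a^2x^2/(1+2a^2)^2+O(x^4)$. Products of $d$ scalar problems of this kind,
with multiplicatively independent multipliers, realize the values $d$ and
$d+1$ in every dimension.

\medskip\noindent\textit{A planar problem.}
The test data of \citet{huang2026} are $F=Ax+Bu$ and
$\ell=\frac12x^\top Qx+\frac12u^2$, where
\[
 A=\begin{pmatrix}1.5&0.4\\0&0.6\end{pmatrix},\qquad
 B=\begin{pmatrix}1\\0.5\end{pmatrix},\qquad
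 Q=\begin{pmatrix}1&0.3\\0.3&0.6\end{pmatrix}.
\]
The pair $(A,B)$ is controllable, so (A4) holds. The stable eigenvalues are
$\mu_1\approx0.367$ and $\mu_2\approx0.556$. The numbers
$w_i=\mu_i+\mu_i^{-1}$ are the roots of $360w^2-1960w+2619$. This polynomial
is irreducible over $\mathbb Q$, since its discriminant $70240$ is not a
square.

To verify (A3), suppose $\mu_1^j=\mu_2^k$ with $j,k\ge1$. The sum
$\mu_i^j+\mu_i^{-j}$ is an integer polynomial in $w_i$. Exchanging the
conjugates $w_1,w_2$ therefore gives $\mu_2^j=\mu_1^k$. The two relations
force $\mu_1=\mu_2$, which is false.

Take $\rho=0$. The costate parts of the eigenvectors for $\mu_1$,
$\mu_1^{-1}$, and $\mu_2^{-1}$ have the distinct slopes $1.18$, $0.35$, and
$-1.53$, to two decimals. Thus $P_u$ is invertible and the first column of
$P_u^{-1}P_s$ has no zero entry. By Lemma~\ref{lem:exciting}(ii), the zero
reward is exciting for every cost $\ell+q$ with $q\in\mathcal A$. Its Riccati
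dimension is $2$ for $q=0$ and is infinite for generic $q$, although all these
costs are strictly convex near the origin.

\section{Concluding remarks}\label{sec:conclusion}
Under (A1)--(A3), the long-horizon gradients generated by an exciting terminal
reward fit in a compact analytic family exactly when the Pontryagin map is
integrable. The LQ M\"obius formula is then the special case of a convergent
series in $\mu^T$ and $T\mu^T$, and a nonzero Birkhoff function $h$ costs
exactly one additional parameter. The lower bound \eqref{eq:gap} rules out
superexponential accuracy. It does not rule out accuracy at a prescribed
exponential rate.

Resonant spectra are not covered, and the count must change there: if $D_s$
and $D_u$ are scalar matrices, \eqref{eq:mobius} has one parameter in any
dimension. We also leave open an explicit polynomial cost with infinite
Riccati dimension, since Theorem~\ref{thm:generic} is a category statement.

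\end{document}
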